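# Physics-informed learning from a system's own trajectory: How the dynamics speed up learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic equation without boundary conditions leaves infinitely many degrees of freedom. Under a uniform design, it only improves the Sobolev regression rate from dimension $d$ to dimension $d-1$. We ask what the equation is worth when the unknown function is the transition map of the system that generates the data. For invertible mixing dynamics with bounded additive noise, we prove that physics-informed least squares has excess risk $T^{-1}\exp(O(\sqrt{\log T}))$ in every dimension. The extra factor is unavoidable, and we compute the constant in its exponent. Around a stable linear map, it is an explicit function of the Lyapunov spectrum, with a change of regime when one exponent is twice another. Around a nonzero singular linear map, the rate is polynomially slower.

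## 1 Introduction

Physics-informed learning supplements data with a differential equation that the target is believed to satisfy, and a central task for its theory is to measure how much data the equation saves. Scampicchio, Toso, Rickenbach, Anderson and Zeilinger (2025) took up this task for one trajectory of

$$X_{t+1}=f_\star(X_t)+W_t \tag{1.1}$$

in a bounded domain $\Omega\subset\mathbb R^d$. They estimate $f_\star$ by least squares over a Sobolev ball of order $s$, with a penalty $\|\mathscr Df\|_{L^2}^2$ given by an elliptic operator. They report a rate that approaches $1/T$ as $\mathscr Df_\star\to0$.

Their argument treats $\ker\mathscr D$ as finite-dimensional. For $d\ge2$ this fails without boundary conditions, as harmonic polynomials show. Doumèche (2026) has since proved that, for a uniform design, the minimax rate over exact solutions is $T^{-2s/(2s+d-1)}$. The degrees of freedom responsible for this rate sit near $\partial\Omega$.

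In (1.1), however, the design is produced by $f_\star$ itself, and $f_\star$ must keep the state inside $\Omega$. This raises the question studied here: *how fast can a solution of an elliptic equation be learned from the trajectory that it generates?*

> **Theorem (Informal).** Let the noise be i.i.d. in the unit ball, and let the chain be mixing. If $f_\star$ has a uniformly invertible Jacobian, then physics-informed least squares satisfies
> $$\text{(Excess risk)}\ \lesssim\ \frac{\|\mathscr Df_\star\|_{L^2}^{2d/(2s+d)}}{T^{2s/(2s+d)}}+\frac{e^{C\sqrt{\log T}}}{T}.$$
> Let $A$ be a stable invertible matrix and $\Omega$ its reachable set. The local minimax risk over exact solutions near $A$ is
> $$\frac1T\exp\Big((1+o(1))\sqrt{2\,\mathcal E(A)\log T/\kappa}\Big).$$
> Here $\kappa$ describes the edge of the noise law, and $\mathcal E(A)$ is an explicit function of the moduli of the eigenvalues of $A$.

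For example, if $d=2$ and the moduli are $e^{-\chi_1}\ge e^{-\chi_2}$, then

$$\mathcal E(A)=\begin{cases}\chi_1,&\chi_2\le2\chi_1,\\[2pt] \chi_1+\dfrac{(\chi_2-2\chi_1)^2}{\chi_2-\chi_1},&\chi_2>2\chi_1.\end{cases} \tag{1.2}$$

Neither the smoothness $s$ nor the operator appears in the exponent.

Section 2 fixes the set-up and Section 3 states the learning problem. Section 4 reduces the risk to a counting problem, and Section 5 gives the rates. Section 6 discusses related work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Problem set-up

Constants $c,C>0$ may change from line to line. They depend on the fixed objects in each statement, but never on the horizon $T\ge3$, the initial state, or the parameters $\lambda_T,\psi,S$ introduced below.

### 2.1 State space and trajectory distribution

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and put $\varrho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. We write $\mathbb B$ for the open unit ball.

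**Assumption 1.** The $W_t$ are i.i.d. and centered, with density $q(w)=q_0(w)(1-|w|^2)_+^\beta$. Here $\beta>1$, and $q_0$ is positive and $C^1$ on $\overline{\mathbb B}$.

Put $\kappa=\beta+(d+1)/2$. For all unit vectors $\mathbf n$ and all $\delta>0$,

$$\mathbb P(1-|W_t|\le\delta)\le C\delta^{\beta+1},\qquad \mathbb P(1-\langle\mathbf n,W_t\rangle\le\delta)\le C\delta^{\kappa}. \tag{2.1}$$

Since $\beta>1$, the Fisher information $J=\int|\nabla q|^2/q$ is finite.

A map $f$ is *admissible* if $f(\Omega)+\mathbb B\subset\Omega$, that is, if $\varrho\circ f\ge1$. The chain driven by $f$ from a fixed $x_0\in\Omega$ then stays in $\Omega$. We denote its transition kernel by $K_f$ and set $\mu_f=\frac1T\sum_{t<T}\operatorname{law}(X_t)$.

### 2.2 Spaces of functions and Whitney cubes

For a measure $\nu$, let $\|g\|_\nu^2=\int|g|^2d\nu$. Sobolev spaces $H^s$ are taken with respect to Lebesgue measure, and $s>d/2$ is an integer. The norm $\|g\|_{C^s}$ is the supremum over $\Omega$ of the derivatives of order at most $s$.

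Let $\mathcal W$ be a Whitney partition of $\Omega$ into dyadic cubes $Q$ of side $\ell(Q)$, with $\operatorname{diam}Q\le\varrho\le5\operatorname{diam}Q$ on $Q$ (Stein, 1970, Chapter VI). Touching cubes have comparable sides, and the dilates $\frac98Q\subset\Omega$ have bounded overlap. At most $C\delta^{1-d}$ cubes meet $\{\varrho\ge\delta\}$. For small $\delta$, at least $c\delta^{1-d}$ cubes meet $\{\varrho=\delta\}$.

The *occupancy number* of a probability measure $\nu$ on $\Omega$ is

$$\mathcal N_T(\nu)=\sum_{Q\in\mathcal W}\min\{1,T\nu(Q)\}\in[1,T].$$

Up to constants, it is the expected number of cubes hit by $T$ independent draws from $\nu$.

## 3 Problem statement

**The physical prior.** The operator $\mathscr D=\sum_{|\alpha|\le s}p_\alpha D^\alpha$ acts on each component of a map, and $\Psi(f)=\|\mathscr Df\|^2_{L^2(\Omega)}$.

**Assumption 2.** The $p_\alpha$ are real and bounded. Those with $|\alpha|=s$ are continuous on $\overline\Omega$, and $\sum_{|\alpha|=s}p_\alpha(x)\xi^\alpha\ne0$ for all $x\in\overline\Omega$ and $\xi\in\mathbb R^d\setminus\{0\}$.

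Assumptions 1 and 2 hold throughout; the latter forces $s$ to be even. For lower bounds we add the following, which covers $\Delta^{s/2}$.

**Assumption 3.** The $p_\alpha$ are constant, and they vanish for $|\alpha|<s$.

**The learning problem.** Let $\mathscr F$ be the ball of radius $R_{\mathscr F}$ in $H^s(\Omega;\mathbb R^d)$. We observe $X_0,\dots,X_T$ from (1.1), with $f_\star\in\mathscr F$ admissible. The estimator is any measurable choice of

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathscr F}\ \frac1T\sum_{t<T}|X_{t+1}-f(X_t)|^2+\lambda_T\Psi(f). \tag{3.1}$$

As in Scampicchio et al. (2025), the excess risk is the prediction error $\|\hat f-f_\star\|^2_{\mu_{f_\star}}$ on a fresh trajectory. For a class $\mathscr G$ of admissible maps, the minimax risk over all estimators is

$$\mathfrak R_T(\mathscr G)=\inf_{\tilde f}\sup_{f\in\mathscr G}\mathbb E_f\|\tilde f-f\|_{\mu_f}^2.$$

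**The margin.** We say that $f$ has *margin* $\chi>0$ if

$$\varrho(f(x))\ge1+e^{-\chi}\varrho(x)\qquad\text{for all }x\in\Omega. \tag{3.2}$$

This is often a consequence of admissibility (Lemma A.2). It holds whenever $f$ is $C^1$ and $\|Df^{-1}\|\le e^\chi$, as for time-one maps of smooth flows.

**Sample dependence.** The trajectory is *$S$-persistent*, with $S\ge1$, if for all bounded measurable $g\ge0$,

$$\mathbb E\exp\Big(-\sum_{t<T}g(X_t)\Big)\le\exp\Big(-T\int g\,d\mu_{f_\star}+\frac{ST}2\int g^2d\mu_{f_\star}\Big). \tag{3.3}$$

A class is *uniformly Doeblin* if there are $n_0$, $c$ and a probability measure $\nu_0$ such that $K_f^{n_0}(x,\cdot)\ge c\nu_0$ for all $x$ and all $f$ in the class. Each chain then converges geometrically in total variation to its stationary law $\pi_f$, uniformly in $x$ and $f$. In particular,

$$\|\mu_f-\pi_f\|_{TV}\le C/T. \tag{3.4}$$

For such a class, (3.3) holds with $S$ independent of $T$ and $f$ (Samson, 2000, Section 2 and Theorem 2, in the form of Ziemann and Tu, 2022, Theorem 5.1). Lemma A.1 verifies the Doeblin property for all our minimax classes.

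**Contribution.** We show that (3.2) restores the parametric rate up to a subpolynomial factor. We then determine that factor, with lower bounds proved within the model (1.1).

## 4 Error bounds

### 4.1 The idea

On one Whitney cube, a bounded solution of $\mathscr Du=0$ is determined to accuracy $1/T$ by polylogarithmically many numbers. Conversely, solutions can be prescribed almost independently on well-separated cubes. The effective number of parameters is therefore the number of cubes that the trajectory visits.

The dynamics keep this number small. By (3.2), the state can come within $\delta$ of $\partial\Omega$ only after a run of order $\log(1/\delta)$ nearly extremal noise values. Such a run has probability at most $\exp(-c\log^2(1/\delta))$. A trajectory of length $T$ therefore stays at distance $\exp(-C\sqrt{\log T})$ from the boundary.

### 4.2 Upper bound

**Theorem 4.1.** *Let $f_\star\in\mathscr F$ be admissible, with $\Psi(f_\star)\le\psi$ and an $S$-persistent trajectory. For $\lambda_T=(1+\psi T)^{-2s/(2s+d)}$,*

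$$\mathbb E\|\hat f-f_\star\|_{\mu_{f_\star}}^2\le C\left(\psi^{\frac d{2s+d}}T^{-\frac{2s}{2s+d}}+\frac{\mathcal N_T(\mu_{f_\star})\log^{d+1}T}{T}+\frac ST\right).$$

*Proof (Sketch).* A self-normalized martingale bound controls the empirical error by a log-determinant, which we estimate cube by cube. Applying (3.3) to level sets converts the empirical error into the excess risk. The full proof is in Appendix B. ∎

### 4.3 Lower bound

**Theorem 4.2.** *Let Assumption 3 hold and let $\mathscr G$ be uniformly Doeblin. Fix $f_1\in\mathscr G$, a unit vector $\mathbf e$, a point $z\in\Omega$, and $\eta,\delta\in(0,\frac12]$. Suppose that*

$$f_1+g\mathbf e\in\mathscr G\quad\text{for every scalar }g\text{ with }\mathscr Dg=0,\ g(z)=0,\ \|g\|_{C^s}\le\eta. \tag{4.1}$$

*If $N$ Whitney cubes satisfy $\ell(Q)\ge\delta$ and $\pi_{f_1}(Q)\ge C\eta^{-2}\delta^{-2s-d}\log^2T/T$, then*

$$T\,\mathfrak R_T(\mathscr G)\ge\frac{cN}{\log(1/\delta)}-1.$$

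*The constants depend only on $\Omega$, $\mathscr D$, $q$ and the Doeblin constants.*

*Proof (Sketch).* We perturb $f_1$ by derivatives of a fundamental solution with poles outside $\Omega$. The perturbation changes the design and the loss, and it can make Kullback–Leibler divergences infinite. We control these effects in Hellinger distance. The full proof is in Appendix C. ∎

## 5 Convergence rates

### 5.1 A nearly parametric rate

Set $\kappa_\Omega=\kappa$ if $\Omega$ is a ball of radius greater than one, and $\kappa_\Omega=\beta+1$ otherwise.

**Theorem 5.1.** *In the setting of Theorem 4.1, suppose that $f_\star$ has margin $\chi$. Then, for all $T\ge3$,*

$$\mathbb E\|\hat f-f_\star\|^2_{\mu_{f_\star}}\le C\left(\psi^{\frac d{2s+d}}T^{-\frac{2s}{2s+d}}+\frac{\log^{d+1}T}{T}\,e^{(d-1)\sqrt{2\chi\log T/\kappa_\Omega}}+\frac ST\right),$$

*where $C$ depends on $f_\star$ only through $\chi$.*

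*Proof (Sketch).* Iterating (3.2) bounds the mass near the boundary, and hence $\mathcal N_T$. See Appendix D. ∎

### 5.2 The local minimax rate

Let $\eta_T=\exp(-(\log T)^{3/4})$, and define

$$\mathscr U_T(f_0)=\{f\in\mathscr F\text{ admissible}:\ \mathscr Df=0,\ \|f-f_0\|_\infty\le\eta_T\}.$$

These neighborhoods shrink more slowly than any power of $T$. A *contraction* is a map with Lipschitz constant below one in some norm on $\mathbb R^d$.

**Theorem 5.2.** *Let Assumption 3 hold and let $\Omega$ be star-shaped with respect to a ball. Let $f_0$ be a contraction with a margin, with $\mathscr Df_0=0$ and $\|f_0\|_{H^s}<R_{\mathscr F}$. For every $\varepsilon\in(0,1)$ and all large $T$,*

$$\frac{\mathcal N_{T^{1-\varepsilon}}(\pi_{f_0})}{\log T}-2\ \le\ T\,\mathfrak R_T(\mathscr U_T(f_0))\ \le\ C\,\mathcal N_T(\pi_{f_0})\log^{d+1}T.$$

*If $\Omega$ is the reachable set, meaning that $\Omega=f_0(\Omega)+\mathbb B$, then $\mathfrak R_T(\mathscr U_T(f_0))=T^{-1}\exp(\Theta(\sqrt{\log T}))$.*

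*Proof (Sketch).* A coupling shows that the occupancy number is stable over the neighborhood, so Theorems 4.1 and 4.2 apply. See Appendix D. ∎

We now compute the exponent at every invertible stable linear map. For a matrix $A$ with spectral radius below one, let $\Omega_A$ be the interior of $\sum_{k\ge0}A^k\overline{\mathbb B}$. This set is convex, and $\Omega_A=A\Omega_A+\mathbb B=A\overline{\Omega_A}+\mathbb B$.

If $A$ is invertible, write the moduli of its eigenvalues, with multiplicity, as $e^{-\chi_i}$ with $0=\chi_0<\chi_1\le\dots\le\chi_d$. Define

$$\omega(y)=d-1-\#\{i:\chi_i<y\le2\chi_i\},$$

$$\mathcal E(A)=\max_{t_1\ge\dots\ge t_d\ge0}\ \sum_{j=1}^d\int_{\chi_{j-1}}^{\chi_j}\big(2\omega(y)t_j-t_j^2\big)\,dy. \tag{5.1}$$

**Theorem 5.3.** *Let Assumption 3 hold. Let $A\ne0$ have spectral radius below one, let $\Omega=\Omega_A$, and suppose that the map $x\mapsto Ax$ has $H^s$ norm less than $R_{\mathscr F}$.*

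*(a) If $A$ is invertible, then*

$$\lim_{T\to\infty}\frac{\log\big(T\,\mathfrak R_T(\mathscr U_T(A))\big)}{\sqrt{\log T}}=\sqrt{\frac{2\,\mathcal E(A)}{\kappa}}.$$

*The estimator (3.1) with $\lambda_T=1$ attains this exponent.*

*(b) If $A$ is singular, then $\mathfrak R_T(\mathscr U_T(A))\ge T^{-1+c}$ for all large $T$.*

*Proof (Sketch).* We parametrize $\Omega_A$ by a dual variable that encodes a nearly cheapest noise history leading to each state. In logarithmic coordinates, the log-mass of a cube is homogeneous of degree two to leading order, and the log-number of cubes is homogeneous of degree one. Optimizing one against the other gives (5.1). See Appendices E and F. ∎

Complex eigenvalues and Jordan blocks are allowed. For $d=2$, the maximum in (5.1) is attained by averaging $\omega$ over each interval, which gives (1.2). If $\chi_d\le2\chi_1$, then $\omega=d-j$ on $(\chi_{j-1},\chi_j]$, and

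$$\mathcal E(A)=(2d-3)\chi_1+(2d-5)\chi_2+\dots+\chi_{d-1}.$$

### 5.3 A global minimax rate

The same phenomenon occurs on a fixed class, at every level of misalignment.

**Theorem 5.4.** *Let Assumption 3 hold and let $\Omega=B(0,(1-e^{-\chi})^{-1})$. Suppose that $x\mapsto e^{-\chi}x$ has $H^s$ norm less than $R_{\mathscr F}$. Put*

$$\mathscr G_\psi=\{f\in\mathscr F:\ |f(x)|\le e^{-\chi}|x|\text{ on }\Omega,\ \Psi(f)\le\psi\}.$$

*As $T\to\infty$, uniformly in $\psi\in[0,1]$,*

$$\mathfrak R_T(\mathscr G_\psi)\asymp\psi^{\frac d{2s+d}}T^{-\frac{2s}{2s+d}}+\frac1T\,e^{(d-1+o(1))\sqrt{2\chi\log T/\kappa}}.$$

*Proof (Sketch).* The upper bound is Theorem 5.1. The two lower bounds come from perturbing the maps $0$ and $e^{-\chi}I$. See Appendix F. ∎

## 6 Related work and discussion

**Physics-informed regression.** Doumèche et al. (2024) analyze the physics penalty as a kernel method. With known boundary values, exact physics can give the parametric rate (Arnone et al., 2022). Without them, Doumèche (2026) obtains the rate in dimension $d-1$, together with a misalignment term of the form found in Theorem 5.4. His upper bound also uses a Whitney decomposition. The role of infinite-dimensional null spaces is likewise noted in arXiv:2612.37278. Our contribution is the second term of the rate and its dependence on the dynamics.

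| Work | Data | Prior | Rate |
|---|---|---|---|
| Ziemann and Tu (2022) | mixing, hypercontractive | Sobolev | $T^{-2s/(2s+d)}$ |
| Doumèche (2026) | i.i.d., uniform | exact elliptic equation | $T^{-2s/(2s+d-1)}$, minimax |
| Theorem 5.3(a) | trajectory of (1.1) | exact elliptic equation | $T^{-1}e^{(1+o(1))\sqrt{2\mathcal E(A)\log T/\kappa}}$, locally minimax |

**Learning from dependent data.** The model, the estimator, the loss and the use of persistence come from Scampicchio et al. (2025), who build on Ziemann and Tu (2022). Their finite-dimensionality step is in the proof of their Proposition C.4. They also assume that the density of $X_t$ is bounded below on $\Omega$, which makes their weighted Sobolev norm and penalty equivalent to ours.

That density assumption excludes i.i.d. additive noise with a continuous density. Indeed, the density of $X_{t+1}$ is then continuous on $\mathbb R^d$ and vanishes outside $\Omega$. Our results show that nearly parametric learning occurs in this excluded case. They need no hypercontractivity, and they require $s>d/2$ in place of $s\ge2d$.

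**Dynamics with bounded noise.** Zmarrou and Homburg (2007) showed that stationary densities of random diffeomorphisms are flat at the boundary of their support. In dimension one, log-squared tails were obtained by Lamb, Olicón-Méndez and Rasmussen (2024) and refined by Tey et al. (2025). Lamb, Rasmussen and Tey (2023) study the geometry of $\Omega_A$. Formula (5.1) requires more than a tail estimate, because the risk depends on how many cubes carry each mass.

**Tools from elsewhere.** Describing an embedding of a space of solutions through the masses of Whitney boxes goes back at least to Luecking (1987). We also use the method of mixtures (Abbasi-Yadkori et al., 2011), the iteration of interior estimates (Bebendorf and Hackbusch, 2003), and Assouad's method (Tsybakov, 2009).

**On the role of mixing.** The gain comes from the law that the dynamics impose on the state. Formula (5.1) is homogeneous of degree one in $(\chi_1,\dots,\chi_d)$. Sampling a stable linear flow more often therefore lowers the exponent, although the chain mixes more slowly. The persistence parameter enters Theorem 5.1 only through $S/T$.

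**On the scope of the results.** Theorems 4.1 and 5.1 use only that the noise is centered, i.i.d. in $\mathbb B$, and has density at most $C(1-|w|)^\beta$ for some $\beta\ge0$. They therefore cover uniform and truncated Gaussian noise. The lower bounds use Assumptions 1 and 3 in full. All rates concern prediction along trajectories, and we do not claim them for the unweighted $L^2(\Omega)$ loss.

## 7 Conclusions

An elliptic prior leaves its freedom at the boundary, and invertible dynamics with bounded additive noise rarely approach the boundary. Together these facts give the rate $T^{-1+o(1)}$ in every dimension. On the reachable set of a contraction, the remaining factor exceeds every power of $\log T$, and around a linear map its exponent is given by (5.1). Around a nonlinear contraction, we determine the order of the exponent and express it through occupancy numbers. A closed formula in that case remains open.

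---

# Technical appendix

Appendix A collects facts about the dynamics. Appendices B and C prove the error bounds, and Appendix D proves Theorems 5.1 and 5.2. Appendix E computes the occupancy number of a linear system. Appendix F deduces Theorems 5.3 and 5.4.

## A Properties of the dynamics

**Lemma A.1.** *Fix a norm $|\cdot|_*$, a point $x_\circ$ and $\theta<1$. For small $\eta_0>0$, the admissible maps satisfying $|f(x)-x_\circ|_*\le\theta|x-x_\circ|_*+\eta_0$ on $\Omega$ form a uniformly Doeblin class. One can take $\nu_0$ uniform on $B(x_\circ,\frac12)$.*

*Proof.* Fix $\eta_0$ small and $n$ large. With probability at least $c$, we have $|W_t|_*\le\eta_0$ for all $t<n$. On this event $|f(X_n)-x_\circ|\le\frac14$, whatever the initial state. The conditional density of $X_{n+1}$ is then at least $c$ on $B(x_\circ,\frac12)$. ∎

An admissible contraction $f_0$ maps the compact set $\{\varrho\ge1\}$ into itself, so it has a fixed point. The lemma therefore applies to $\mathscr U_T(f_0)$ for large $T$, with constants independent of $T$. It also applies to $\mathscr G_\psi$.

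**Lemma A.2.** *Let $f$ be admissible.*

*(a) If $f$ is $C^1$ and $\|Df^{-1}\|\le e^\chi$ on $\Omega$, then $f$ has margin $\chi$.*

*(b) If $\Omega$ is convex with $C^2$ boundary, $f$ is harmonic, and $\varrho\circ f\not\equiv1$, then $f$ has a margin.*

*Proof.* (a) Let $|v|<e^{-\chi}\varrho(x)$. A solution of $\dot\gamma=Df(\gamma)^{-1}v$ with $\gamma(0)=x$ has speed at most $e^\chi|v|<\varrho(x)$. It thus exists in $\Omega$ up to time one, and $f(\gamma(1))=f(x)+v$. Hence $B(f(x),e^{-\chi}\varrho(x))+\mathbb B\subset\Omega$, which is (3.2).

(b) On $\Omega$, the function $\varrho$ is an infimum of affine functions. So $\varrho\circ f-1$ is superharmonic, nonnegative and not identically zero. The strong minimum principle and Hopf's barrier give $\varrho\circ f-1\ge c\varrho$. ∎

**Lemma A.3.** *If $f$ has margin $\chi$, then for $t\ge n\ge1$,*

$$\mathbb P\big(\varrho(X_t)\le e^{-\chi n}\big)\le C^n\exp(-\kappa_\Omega\chi n^2/2).$$

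*Proof.* Since $\varrho$ is 1-Lipschitz, (3.2) gives

$$\varrho(X_{t+1})\ge e^{-\chi}\varrho(X_t)+(1-|W_t|).$$

So the event $\{\varrho(X_{t+1})\le\delta\}$ forces $\varrho(X_t)\le e^\chi\delta$. By (2.1), its conditional probability given $X_t$ is at most $C\delta^{\beta+1}$.

If $\Omega=B(0,b)$ with $b>1$, then $y=f(X_t)$ has $|y|\le b-1$. For small $\delta$, the inequality $|y+W_t|\ge b-\delta$ implies $\langle y,W_t\rangle\ge b-1-b\delta$. Thus $W_t$ lies in a cap of height $C\delta$, and the conditional probability is at most $C\delta^\kappa$.

In both cases,

$$\mathbb P(\varrho(X_{t+1})\le\delta)\le C\delta^{\kappa_\Omega}\,\mathbb P(\varrho(X_t)\le e^\chi\delta).$$

Iterating $n$ times proves the claim. ∎

## B Proof of Theorem 4.1

Write $\mu=\mu_{f_\star}$.

### B.1 Lower isometry

**Lemma B.1.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, simultaneously for all $g\in2\mathscr F$,*

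$$T\|g\|_\mu^2\le C\sum_{t<T}|g(X_t)|^2+CS(1+Z).$$

*Proof.* For a set $E$, let $n(E)=\#\{t<T:X_t\in E\}$. Applying (3.3) to $\mathbf 1_E/S$ shows that

$$Y_E=\exp\big((T\mu(E)/2-n(E))/S\big)$$

has mean at most one.

Let $b$ bound the sup norm on $2\mathscr F$, and put $b_j=2^{-j}b$ for $j\ge1$. The class $2\mathscr F$ has a sup-norm $b_j/4$-net $\mathcal C_j$ with $\log|\mathcal C_j|\le C2^{jd/s}$ (Birman and Solomyak, 1967). Set

$$Z=\log\Big(1+\sum_{j\ge1}\frac{2^{-j}}{|\mathcal C_j|}\sum_{h\in\mathcal C_j}Y_{\{|h|>3b_j/4\}}\Big).$$

By Jensen's inequality, $\mathbb EZ\le\log2$.

If $h\in\mathcal C_j$ approximates $g$, then $\{|g|>b_j\}\subset\{|h|>3b_j/4\}\subset\{|g|>b_j/2\}$. Therefore

$$T\mu(|g|>b_j)\le2n(\{|g|>b_j/2\})+2S(Z+j+\log|\mathcal C_j|).$$

Multiply by $4b_j^2$ and sum over $j$. The left side dominates $T\|g\|_\mu^2$, and the first term on the right is at most $C\sum_t|g(X_t)|^2$. The remaining series converges because $d/s<2$. ∎

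### B.2 Local elliptic estimates

For a ball $B=B(z,r)\subset\Omega$, put $\|v\|_{s,B}^2=\sum_{|\alpha|\le s}r^{2|\alpha|-2s}\|D^\alpha v\|_{L^2(B)}^2$.

**Lemma B.2.** *There is $r_0>0$ such that the following hold whenever $r\le r_0$.*

*(a) $\mathscr D$ has a linear right inverse $\mathcal R_B$ on $L^2(B)$, with $\|\mathcal R_B\phi\|_{s,B}\le C\|\phi\|_{L^2(B)}$.*

*(b) For each $k\ge1$ there is a set of at most $Ck^d$ points of $B$ with the following property. If $u\in H^s(B)$ solves $\mathscr Du=0$ and vanishes on this set, then $\sup_{\frac12B}|u|\le2^{-k}\sup_B|u|$.*

*Proof.* (a) Rescale $B$ to the unit ball. The principal part frozen at $z$ has a uniformly bounded right inverse $L^2\to H^s$: extend $\phi$ by a constant to a mean-zero function on the torus $[-2,2]^d$, and divide its Fourier coefficients by the symbol. The rescaled operator differs from the frozen one by an operator $H^s\to L^2$ whose norm tends to zero with $r$, uniformly in $z$. A Neumann series gives $\mathcal R_B$.

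(b) After rescaling, solutions obey the interior estimate $\|u\|_{H^s(\frac12\mathbb B)}\le C\|u\|_{L^2(\mathbb B)}$ (Agmon et al., 1959). Since $H^s\subset C^{1/4}$, for $B(x,r')\subset B$ and $|x-y|\le r'/2$ we get

$$|u(x)-u(y)|\le C(|x-y|/r')^{1/4}\sup_{B(x,r')}|u|.$$

Take $r'=r/(2k)$, and let $u$ vanish on a $cr'$-net of $B$ with $c$ small. Then $|u(x)|\le\frac12\sup_{B(x,r')}|u|$ whenever $B(x,r')\subset B$. Iterating $k$ times proves (b). ∎

### B.3 Reduction to a log-determinant

Let $\mathcal H$ be the scalar space $H^s(\Omega)$ with norm

$$\|g\|_{\mathcal H}^2=\|g\|_{H^s}^2+T\lambda_T\Psi(g).$$

Let $k_x\in\mathcal H$ represent evaluation at $x$. Define

$$\hat\Sigma=\sum_{t<T}k_{X_t}\otimes k_{X_t},\qquad M_i=\sum_{t<T}W_{t,i}k_{X_t},\qquad Z_i=\langle M_i,(I+\hat\Sigma)^{-1}M_i\rangle_{\mathcal H}.$$

Each $W_{t,i}$ is 1-sub-Gaussian. So for any fixed function $\zeta$, the variable $\exp\sum_t\big(W_{t,i}\zeta(X_t)-\zeta(X_t)^2/2\big)$ has mean at most one. Averaging over an independent centered Gaussian field $\zeta$ with covariance $\langle k_x,k_y\rangle_{\mathcal H}$ gives

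$$\mathbb E\exp\big(\tfrac12Z_i-\tfrac12\log\det(I+\hat\Sigma)\big)\le1.$$

Jensen's inequality and the concavity of $\log\det$ then yield $\mathbb EZ_i\le\log\det(I+\mathbb E\hat\Sigma)$.

Put $g=\hat f-f_\star$ and $V=\sum_t|g(X_t)|^2+\sum_i\|g_i\|^2_{\mathcal H}$. Optimality in (3.1) gives

$$\sum_t|g(X_t)|^2+T\lambda_T\Psi(\hat f)\le2\sum_t\langle W_t,g(X_t)\rangle+T\lambda_T\psi.$$

We have $\Psi(g)\le2\Psi(\hat f)+2\psi$, and by Cauchy–Schwarz the noise sum is at most $(V\sum_iZ_i)^{1/2}$. Hence

$$V\le4\Big(V\sum_iZ_i\Big)^{1/2}+4T\lambda_T\psi+4R_{\mathscr F}^2.$$

Solving for $V$ and using Lemma B.1, we obtain

$$T\,\mathbb E\|g\|_\mu^2\le C\big(\log\det(I+\mathbb E\hat\Sigma)+T\lambda_T\psi+S\big). \tag{B.1}$$

### B.4 Bounding the log-determinant

For a nonnegative quadratic form with eigenvalues $\sigma_j$, write $\operatorname{ld}=\sum_j\log(1+\sigma_j)$. This functional is monotone and countably subadditive. The form associated with $\mathbb E\hat\Sigma$ is $g\mapsto T\|g\|_\mu^2$ on $\mathcal H$.

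Split each Whitney cube $Q$ into a fixed number of congruent cells $E$. Choose this number so that the concentric ball $B_E$ of radius $r_E=\operatorname{diam}E$ lies in $\frac98Q$ and has $r_E\le r_0$. On $B_E$, write $g=u_E+v_E$ with $v_E=\mathcal R_{B_E}\mathscr Dg$.

Then $\mathscr Du_E=0$. The rescaled Sobolev embedding gives $\sup_{B_E}|v_E|\le Cr_E^{s-d/2}\|g\|_{H^s}$, so $\sup_{B_E}|u_E|\le C\|g\|_{\mathcal H}$. For $t\ge1$ the density of $X_t$ is at most $\|q\|_\infty$. Therefore

$$T\|g\|_\mu^2\le g(x_0)^2+CT\sum_E\int_Ev_E^2\,dx+2T\sum_E\int_Eu_E^2\,d\mu.$$

The first form has $\operatorname{ld}\le C$.

For the second form, bounded overlap gives $\sum_E\|v_E\|_{s,B_E}^2\le C\|g\|^2_{\mathcal H}/(T\lambda_T)$. The eigenvalues of $\int_{B_E}v^2$ relative to $\|v\|^2_{s,B_E}$ are at most $Cr_E^{2s}j^{-2s/d}$. Factoring through the direct sum of these spaces gives

$$\operatorname{ld}\le\sum_E\sum_{j\ge1}\log\big(1+Cr_E^{2s}j^{-2s/d}/\lambda_T\big)\le C\lambda_T^{-d/(2s)}\sum_Er_E^d\le C\lambda_T^{-d/(2s)}.$$

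For the third form, apply Lemma B.2(b). The summand indexed by $E$ is at most $CT\mu(E)4^{-k}\|g\|^2_{\mathcal H}$ on a subspace of codimension at most $Ck^d$. Its eigenvalues are thus at most $CT\mu(E)e^{-cj^{1/d}}$, and its $\operatorname{ld}$ is at most $C\min\{1,T\mu(E)\}\log^{d+1}T$.

Altogether,

$$\log\det(I+\mathbb E\hat\Sigma)\le C\lambda_T^{-d/(2s)}+C\mathcal N_T(\mu)\log^{d+1}T.$$

Both $\lambda_T^{-d/(2s)}$ and $T\lambda_T\psi$ are at most $1+(\psi T)^{d/(2s+d)}$. Substituting in (B.1) proves the theorem. ∎

## C Proof of Theorem 4.2

### C.1 A lower bound when the design depends on the map

**Lemma C.1.** *Let $\mathscr G$ be uniformly Doeblin, let $f_1\in\mathscr G$, and put $\nu=\mu_{f_1}$. Let $\mathcal V$ be a space of scalar functions of dimension $N\ge1$ on which $\|g\|_\infty^2\le\Theta\|g\|_\nu^2$. Suppose that $f_1+g\mathbf e\in\mathscr G$ whenever $g\in\mathcal V$ and $\|g\|_\nu^2\le N/T$. If $\Theta N\log^2T\le cT$, then $\mathfrak R_T(\mathscr G)\ge cN/T$.*

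*Proof.* Let $d_H$ be the $L^2$ distance between square roots of densities. We use two elementary bounds:

$$d_H\big(q(\cdot-y),q(\cdot-y')\big)\le\tfrac12\sqrt J\,|y-y'|,\qquad \big|\|u\|_\mu-\|u\|_\nu\big|\le\|u\|_\infty\,d_H(\mu,\nu).$$

For the map $f_1+g\mathbf e$, write $K^g$ for the kernel, $\mu^g_t$ for the law of $X_t$, and $\mu^g$ for the time average. Thus $\mu^0=\nu$.

*Step 1: the design moves little.* Let $\|g\|^2_\nu\le N/T$. Put $n=\lceil C\log T\rceil$ and $t_0=(t-n)_+$. Consider the laws $\mu_j^0(K^g)^{t-j}$ for $t_0\le j\le t$.

The last of these is $\mu_t^0$. By the Doeblin property, the first is within $T^{-1/2}$ of $\mu_t^g$ in $d_H$. By data processing, those with indices $j$ and $j+1$ are within $\frac12\sqrt J\|g\|_{\mu_j^0}$ of each other. Hence

$$d_H^2(\mu_t^0,\mu_t^g)\le\frac2T+\frac{Jn}2\sum_{j=t_0}^{t-1}\|g\|_{\mu_j^0}^2.$$

Averaging over $t$ and using the convexity of $d_H^2$ gives

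$$d_H^2(\nu,\mu^g)\le\epsilon:=CN\log^2T/T.$$

Let $c_0=\min\{1,1/(16J)\}$. By hypothesis we may assume $\Theta\epsilon\le c_0/64$. In particular, $\|u\|_{\mu^g}\le2\|u\|_\nu$ for all $u\in\mathcal V$.

*Step 2: neighboring hypotheses are hard to distinguish.* Let $(\varphi_i)$ be a $\nu$-orthonormal basis of $\mathcal V$. Put $a^2=c_0/T$ and $g_\sigma=a\sum_i\sigma_i\varphi_i$ for $\sigma\in[-1,1]^N$.

The square root of the path likelihood is absolutely continuous in $\sigma_i$, and its derivative vanishes almost everywhere on its zero set. Elsewhere the score is

$$-a\sum_t\varphi_i(X_t)\,(\partial_{\mathbf e}q/q)(W_t).$$

This is a martingale with variance at most $4a^2JT$, by Step 1. Integrating over $\sigma_i\in[-1,1]$ shows that the path laws at neighboring vertices are within $2\sqrt{Jc_0}\le\frac12$ in $d_H$. The same bound follows in total variation.

Any estimator $\tilde g$ satisfies

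$$\|\tilde g-g_\sigma\|_\nu^2\ge a^2\,\#\{i:\operatorname{sign}\langle\tilde g,\varphi_i\rangle_\nu\ne\sigma_i\}\qquad(\sigma\in\{\pm1\}^N).$$

On average over the vertices, each sign is wrong with probability at least $\frac14$. So $\max_\sigma\mathbb E_\sigma\|\tilde g-g_\sigma\|^2_\nu\ge c_0N/(4T)$.

*Step 3: returning to the true loss.* Given an estimator $\tilde f$, let $\tilde g$ be $\langle\tilde f-f_1,\mathbf e\rangle$ clipped at $\pm\sqrt{\Theta N/T}$. Then

$$\|\tilde g-g_\sigma\|_\nu^2\le2\|\tilde f-f_1-g_\sigma\mathbf e\|^2_{\mu^{g_\sigma}}+8\Theta\epsilon N/T.$$

The maximal risk of $\tilde f$ is therefore at least $c_0N/(16T)$. ∎

### C.2 Solutions concentrated on given cubes

**Lemma C.2.** *Let Assumption 3 hold. Suppose that $N$ Whitney cubes of the same side $\delta$ each have $\nu$-mass at least $m$. Then there is a space $\mathcal V$ of solutions of $\mathscr Dg=0$, with $cN\le\dim\mathcal V\le N$, on which*

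$$\|g\|_\infty\le Cm^{-1/2}\|g\|_\nu,\qquad\|g\|_{C^s}\le C\delta^{-s}m^{-1/2}\|g\|_\nu.$$

*Proof.* The operator has a real, locally integrable fundamental solution $\Gamma$ that is analytic off the origin. Its derivatives of order $k>s-d$ are homogeneous of degree $s-d-k$ (Hörmander, 1990, Theorem 7.1.20, together with analytic elliptic regularity).

Let $Z_k$ be the common zero set of these derivatives on the unit sphere. Euler's identity gives $Z_{k+1}\subset Z_k$. A point lying in every $Z_k$ would make $\Gamma$ a polynomial on the connected set $\mathbb R^d\setminus\{0\}$, which is impossible for a fundamental solution. By compactness, $Z_k$ is empty for some $k>s$. We thus have finitely many solutions $\Gamma_j$ on $\mathbb R^d\setminus\{0\}$, homogeneous of a degree $-p<-d$, with no common zero.

Split each given cube $Q$ into congruent subcubes of side $c_2\delta$. Let $E_Q$ be a subcube of largest mass, and let $x_Q$ be its center. Since $\Omega$ is Lipschitz, there is a point $y_Q$ with $|y_Q-x_Q|\le C\delta$ and $\operatorname{dist}(y_Q,\Omega)\ge c\delta$. For a suitable $j$, the function $u_Q(x)=\Gamma_j((x-y_Q)/\delta)$ satisfies

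$$|u_Q(x_Q)|\ge c_1,\qquad |D^\alpha u_Q(x)|\le C\delta^{-|\alpha|}(1+|x-x_Q|/\delta)^{-p}\quad(x\in\Omega,\ |\alpha|\le s).$$

These constants do not depend on $c_2$. Choosing $c_2$ small gives $|u_Q|\ge c_1/2$ on $E_Q$.

Keep a fixed proportion of the cubes whose points $x_Q$ are $D\delta$-separated. For a large constant $D$, we have on $E_Q$

$$\sum_{Q'\ne Q}|u_{Q'}|\le CD^{-p}\le c_1/4.$$

Let $g=\sum a_Qu_Q$. The cube with the largest coefficient gives $\|g\|_\nu\ge c\sqrt m\max|a_Q|$. Since $p>d$, we also have $\|D^\alpha g\|_\infty\le C\delta^{-|\alpha|}\max|a_Q|$. The span of the retained $u_Q$ has the required properties. ∎

### C.3 Conclusion

Let $m$ be the mass threshold in Theorem 4.2. By (3.4), the given cubes have $\mu_{f_1}$-mass at least $m/2$. At least $cN/\log(1/\delta)$ of them have the same side.

Apply Lemma C.2 to these cubes, and impose $g(z)=0$. The resulting space has dimension $N'$ with

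$$cN/\log(1/\delta)-1\le N'\le C\delta^{-d}.$$

If $N'=0$ there is nothing to prove. Otherwise, $\|g\|_\nu^2\le N'/T$ implies $\|g\|_{C^s}^2\le C\delta^{-2s-d}/(mT)\le\eta^2$, so (4.1) applies. Also $\Theta=C/m$ satisfies $\Theta N'\log^2T\le cT$, provided the constant in the threshold is large. Lemma C.1 finishes the proof. ∎

## D Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Count each cube that meets $\{\varrho\ge e^{-\chi n}\}$ as one, and bound the others by their mass. The first $n$ time steps contribute at most $n$, so Lemma A.3 gives

$$\mathcal N_T(\mu_{f_\star})\le Ce^{(d-1)\chi n}+n+TC^ne^{-\kappa_\Omega\chi n^2/2}.$$

Take $n=\lceil\sqrt{2\log T/(\kappa_\Omega\chi)}+C'\rceil$ with $C'$ large. The last term is then at most one, and Theorem 4.1 gives the result. ∎

**Proof of Theorem 5.2.** Write $\pi_0=\pi_{f_0}$ and $\delta=\exp(-(\log T)^{2/3})$. Call a cube *large* if $\ell(Q)\ge\delta$.

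*Step 1: stability.* Let $f$ be admissible with $\|f-f_0\|_\infty\le\eta_T$. Run both chains from the same point with the same noise. Since $f_0$ is a contraction, they stay within $C\eta_T=o(\delta)$ of each other.

Let $Q^+$ be the union of $Q$ and the cubes touching it. Letting $t\to\infty$, we find that $\pi_f(Q)\le\pi_0(Q^+)$ and $\pi_0(Q)\le\pi_f(Q^+)$ for every large $Q$. Under either law, the remaining cubes have total mass at most $\pi_0(\varrho\le C\delta)$. By Lemma A.3, this is at most $1/T$ for large $T$. Hence

$$\mathcal N_{T'}(\pi_f)\asymp\mathcal N_{T'}(\pi_0)\qquad(1\le T'\le T). \tag{D.1}$$

The upper bound follows from (D.1), (3.4) and Theorem 4.1 with $\psi=0$.

*Step 2: room for perturbations.* Let $\Omega$ be star-shaped with respect to $B(z,r)$. Put $\eta'=c\eta_T$ and

$$f_1(x)=f_0((1-\eta')x+\eta'z).$$

Assumption 3 gives $\mathscr Df_1=0$. We also have $\|f_1-f_0\|_\infty\le\eta_T/2$ and $\|f_1\|_{H^s}\le(1-\eta')^{-d/2}\|f_0\|_{H^s}$. The point $(1-\eta')x+\eta'z$ is at distance at least $r\eta'$ from the boundary, so $\varrho\circ f_1\ge1+e^{-\chi}r\eta'$. Thus (4.1) holds for $\mathscr U_T(f_0)$ with $\eta=c'\eta_T$.

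*Step 3: the lower bound.* Let $T'=T^{1-\varepsilon}$, and let $N$ count the large cubes with $\pi_{f_1}(Q)\ge\delta^d/T'$. There are at most $C\delta^{-d}$ large cubes, so $\mathcal N_{T'}(\pi_{f_1})\le N+C$. Since $\eta$ and $\delta$ are $T^{-o(1)}$, these $N$ cubes meet the threshold of Theorem 4.2. By (D.1), for large $T$,

$$T\mathfrak R_T\ge\frac{c\,\mathcal N_{T'}(\pi_0)-C}{(\log T)^{2/3}}-1\ge\frac{\mathcal N_{T'}(\pi_0)}{\log T}-2.$$

*Step 4: reachable sets.* The proof of Theorem 5.1 and (3.4) give $\mathcal N_T(\pi_0)\le e^{C\sqrt{\log T}}$.

Now suppose $\Omega=f_0(\Omega)+\mathbb B$. The center $z_0$ of a cube $Q$ with $\ell=\ell(Q)\le\frac12$ has a backward orbit $z_k=f_0(z_{k+1})+w_k$, with $z_k\in\Omega$ and $w_k\in\mathbb B$. If the last $\lceil C\log(1/\ell)\rceil$ noise values are within $c\ell$ of the corresponding $w_k$, contraction puts the state in $Q$. Each of these events has probability at least $c\ell^{\beta+d}$. Therefore

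$$\pi_0(Q)\ge\exp(-C\log^2(1/\ell)).$$

For small $c$, every cube meeting $\{\varrho=e^{-c\sqrt{\log T}}\}$ thus has mass at least $1/T$. There are at least $e^{c'\sqrt{\log T}}$ such cubes, which proves the last assertion. ∎

## E The occupancy number of a linear system

**Proposition E.1.** *Let $A$ be invertible with spectral radius below one. Let $\Omega=\Omega_A$, and let $\pi$ be the law of $X=\sum_{k\ge0}A^kW_k$. Then*

$$\log\mathcal N_T(\pi)=(1+o(1))\sqrt{2\,\mathcal E(A)\log T/\kappa}.$$

### E.1 Dual coordinates

Let $G=A^\top$, so that $\|G^k\|\le C\theta^k$ for some $\theta<1$. For $\xi\in\mathbb R^d$ put

$$r_k=|G^k\xi|,\qquad h(\xi)=\sum_{k\ge0}r_k,\qquad\Phi(\xi)=\sum_{k\ge0}\log(1+r_k),$$

$$R=1+|\xi|,\qquad L=2+\log R.$$

The function $h$ is the support function of $\Omega$. Fix $n=\lceil C_0L\rceil$, with $C_0$ so large that $\sum_{k>n}\|A^k\|\le1/(100R)$. Then $\sum_{k>n}r_k\le1$ and $\Phi\le CL^2$.

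The function $\zeta\mapsto|\zeta|-\log(1+|\zeta|)$ is $C^2$, with gradient $\zeta/(1+|\zeta|)$. Its Hessian has eigenvalue $(1+|\zeta|)^{-2}$ along $\zeta$ and $(1+|\zeta|)^{-1}$ on $\zeta^\perp$. Hence $h-\Phi$ is $C^2$, its Hessian $H$ is positive definite, and its gradient is

$$x(\xi)=\sum_{k\ge0}A^kw_k,\qquad w_k=\frac{G^k\xi}{1+r_k}\in\mathbb B.$$

For $y\in\Omega$, the function $h-\Phi-\langle\cdot,y\rangle$ is at least $\varrho(y)|\xi|-CL^2$, so it attains its minimum. It follows that $\xi\mapsto x(\xi)$ is a diffeomorphism from $\mathbb R^d$ onto $\Omega$.

We have $\varrho(x(\xi))\ge1-|w_0|=1/R$. In the other direction,

$$|\xi|\,\varrho(x(\xi))\le h(\xi)-\langle\xi,x(\xi)\rangle=\sum_k\frac{r_k}{1+r_k}\le CL. \tag{E.1}$$

Since $\varrho$ is bounded, we conclude that

$$1/R\le\varrho(x(\xi))\le CL/R. \tag{E.2}$$

### E.2 The mass of a cube

**Lemma E.2.** *If $x(\xi)\in Q\in\mathcal W$, then $\log\pi(Q)=-\kappa\Phi(\xi)+O(L\log L)$.*

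*Proof. Upper bound.* Since $\operatorname{diam}Q\le\varrho(x(\xi))$, (E.1) shows that $X\in Q$ implies

$$\sum_k\big(r_k-\langle G^k\xi,W_k\rangle\big)=h(\xi)-\langle\xi,X\rangle\le CL.$$

The summands are independent and nonnegative. By (2.1), the $k$th is at most $CL$ with probability at most $(C'L/(1+r_k))^\kappa$. Multiplying over $k\le n$ gives the upper bound.

*Lower bound.* Let $\epsilon_k=1-|w_k|=1/(1+r_k)$. Let $E_k$ be the centered cylinder with axis along $w_k$, half-length $\epsilon_k/16$ and radius $\sqrt{\epsilon_k}/16$. Its volume is $c\epsilon_k^{(d+1)/2}$. On $w_k+2E_k$ we have $|w|^2\le1-\epsilon_k/2$, and hence $q\ge c\epsilon_k^\beta$.

Let $Y_k,Y_k'$ be uniform on $E_k$, all independent. The density of $Y_k-Y_k'$ is at most $1/|E_k|$ and is supported in $2E_k$. So, as measures,

$$\operatorname{law}(W_k)\ge c\epsilon_k^\kappa\,\operatorname{law}(w_k+Y_k-Y_k').$$

The sums $Y=\sum_{k=1}^nA^kY_k$ and $Y'=\sum_{k=1}^nA^kY_k'$ are i.i.d. and uniformly bounded. Partition their range into $CR^d$ cells of diameter at most $1/(8R)$. Cauchy–Schwarz gives $\mathbb P(|Y-Y'|\le1/(8R))\ge cR^{-d}$. The terms with $k>n$ are at most $1/(50R)$ in total, so

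$$\mathbb P\Big(\Big|\sum_{k\ge1}A^k(W_k-w_k)\Big|\le\frac1{4R}\Big)\ge c^nR^{-d}e^{-\kappa\Phi(\xi)}.$$

Condition on $(W_k)_{k\ge1}$ in this event. Since $1-|w_0|=1/R$, the conditional density of $X$ is at least $cR^{-\beta}$ on $B(x(\xi),1/(4R))$. By (E.2), this ball meets $Q$ in volume at least $cR^{-d}$. Hence $\pi(Q)\ge e^{-\kappa\Phi(\xi)-CL}$. ∎

### E.3 The Jacobian

Define the quadratic form $M(v)=\sum_k|G^kv|^2/(1+r_k)$.

**Lemma E.3.** *We have $cR^{-1}\det M\le\det H\le CLR^{-1}\det M$.*

*Proof.* For $|\xi|\le1$, both forms are comparable to the identity. So let $|\xi|>1$, and write $G^kv=a_kG^k\xi+z_k$ with $z_k\perp G^k\xi$. Then

$$M(v)=\sum_k\frac{|z_k|^2+a_k^2r_k^2}{1+r_k},\qquad H(v)=\sum_k\Big(\frac{|z_k|^2}{1+r_k}+\frac{a_k^2r_k^2}{(1+r_k)^2}\Big).$$

The eigenvalues of $H$ relative to $M$ therefore lie in $[c/R,1]$. Since $H(\xi)\le CL$ and $M(\xi)\ge cR$, the smallest is at most $CL/R$. By the min-max principle, it remains to prove that $M\le CH$ on the hyperplane $\xi^\perp$, where $a_0=0$.

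The identity $Gz_j=(a_{j+1}-a_j)G^{j+1}\xi+z_{j+1}$ and the invertibility of $G$ give $|a_{j+1}-a_j|\le C|z_j|/r_j$. Also $r_k/r_j\le C\theta^{k-j}$ for $j<k$. Therefore

$$\frac{|a_k|r_k}{\sqrt{1+r_k}}\le C\sum_{j<k}\frac{r_k}{r_j}\sqrt{\frac{1+r_j}{1+r_k}}\,\frac{|z_j|}{\sqrt{1+r_j}}\le C\sum_{j<k}\theta^{(k-j)/2}\frac{|z_j|}{\sqrt{1+r_j}},$$

where we used $(1+r_j)/(1+r_k)\le\max\{1,r_j/r_k\}$. Young's convolution inequality in $\ell^2$ now gives $M(v)\le CH(v)$. ∎

### E.4 Reduction to a variational problem

Choose real linear coordinates adapted to the spectral subspaces of $G$, grouped by modulus, so that coordinate $i$ corresponds to the modulus $e^{-\chi_i}$. On that subspace, the $k$th power of $e^{\chi_i}G$ and its inverse have norm $O((2+k)^{d-1})$. Thus

$$|G^kv|=(2+k)^{O(1)}\max_ie^{-\chi_ik}|v_i|. \tag{E.3}$$

Put $u_i=\log(1+|\xi_i|)$, so that $R\asymp e^{|u|_\infty}$. For $t,y\ge0$ define

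$$\phi_u(t)=\max_i(u_i-\chi_it)_+,\qquad I(u)=\int_0^\infty\phi_u(t)\,dt,\qquad U_u(y)=\min_{t\ge0}\big(\phi_u(t)+yt\big).$$

After enlarging $C_0$, the function $\phi_u$ vanishes beyond $n$. By (E.3), $1+r_k=L^{O(1)}e^{\phi_u(k)}$ for $k\le n$. Since $\phi_u$ is $\chi_d$-Lipschitz,

$$\Phi(\xi)=I(u)+O(L\log L).$$

The terms of $M$ with $k>n$ sum to at most the term with $k=0$. Hence

$$M(v)=L^{O(1)}\sum_iv_i^2\max_{k\le n}e^{-2\chi_ik-\phi_u(k)}=L^{O(1)}\sum_iv_i^2e^{-U_u(2\chi_i)}.$$

Every Whitney cube satisfies $\int_Q\varrho^{-d}dx\asymp1$. Writing $Q_x$ for the cube that contains $x$, we get

$$\mathcal N_T(\pi)\asymp\int_\Omega\min\{1,T\pi(Q_x)\}\,\varrho(x)^{-d}\,dx.$$

Change variables from $x$ to $\xi$, and then to $u$ in each orthant. By (E.2) and Lemmas E.2 and E.3,

$$\mathcal N_T(\pi)=\int_{[0,\infty)^d}\min\big\{1,Te^{-\kappa I(u)+O(L\log L)}\big\}\,e^{F(u)+O(\log L)}\,du,$$

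where $L\asymp2+|u|_\infty$ and

$$F(u)=(d-1)|u|_\infty+\sum_i\big(u_i-U_u(2\chi_i)\big).$$

The function $F$ is Lipschitz and homogeneous of degree one. The function $I$ is continuous and homogeneous of degree two, with $I(u)\ge|u|_\infty^2/(2\chi_d)$. Let $F^*=\max\{F(u):I(u)\le1\}$, attained at $u^*$. The next subsection shows that $F^*>0$.

Put $b=\sqrt{\log T/\kappa}$ and fix $\varepsilon\in(0,1)$. The region $\{I\le(1+\varepsilon)^2b^2\}$ contributes at most $b^{O(1)}e^{(1+\varepsilon)F^*b}$. Outside it, $\log T-\kappa I(u)\le-c_\varepsilon|u|^2$, so the contribution tends to zero. On a unit cube with a corner at $(1-\varepsilon)bu^*$, the minimum in the integrand equals one for large $T$. That cube contributes at least $b^{-C}e^{(1-\varepsilon)F^*b}$. Therefore

$$\log\mathcal N_T(\pi)=(F^*+o(1))\sqrt{\log T/\kappa}. \tag{E.4}$$

### E.5 Solving the variational problem

The function $\phi_u$ is convex, piecewise linear and eventually zero, with slopes among $0,-\chi_1,\dots,-\chi_d$. Hence there are $t_1\ge\dots\ge t_d\ge0$ such that

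$$\phi_u(t)=\sum_j(\chi_j-\chi_{j-1})(t_j-t)_+=\int_0^\infty(\tau(y)-t)_+\,dy.$$

Here $\tau=t_j$ on $(\chi_{j-1},\chi_j]$, and $\tau=0$ beyond $\chi_d$. This representation gives

$$I(u)=\tfrac12\int_0^\infty\tau^2,\qquad|u|_\infty=\int_0^\infty\tau,\qquad U_u(y)=\int_0^y\tau,$$

the last minimum being attained at $t=\tau(y)$.

Since $\phi_u(t)+\chi_it\ge u_i$ for all $t$, we have $u_i\le U_u(\chi_i)$. Consequently

$$F(u)\le(d-1)\int_0^\infty\tau-\sum_i\int_{\chi_i}^{2\chi_i}\tau=\int_0^\infty\omega\tau.$$

Conversely, given any such $\tau$, choose $u_i=\int_0^{\chi_i}\tau$. Then

$$\phi_u(t)=\max_{0\le i\le d}\int_0^{\chi_i}(\tau-t)=\int_0^\infty(\tau-t)_+,$$

and equality holds in the bound on $F$. Thus

$$F^*=\sqrt2\,\max_{\tau\neq0}\frac{\int\omega\tau}{\|\tau\|_{L^2}}.$$

This is positive, as the choice $\tau=\mathbf 1_{(0,\chi_1]}$ shows. Optimizing over the scale of $\tau$ in (5.1) gives $F^*=\sqrt{2\mathcal E(A)}$. Together with (E.4), this proves Proposition E.1. ∎

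## F Proofs of Theorems 5.3 and 5.4

**Proof of Theorem 5.3(a).** The map $A$ is a contraction in a suitable norm, and it has a margin by Lemma A.2(a). It solves the equation because $s\ge2$. The domain $\Omega_A$ is convex. Apply Theorem 5.2 and Proposition E.1, and let $\varepsilon\to0$. The upper bound in Theorem 5.2 was obtained from (3.1) with $\psi=0$, that is, with $\lambda_T=1$. ∎

**Proof of Theorem 5.3(b).** Choose unit vectors $\mathbf n\in\ker A^\top$ and $\mathbf e=A\mathbf e'$. Let $f_1=(1-\eta')A$ with $\eta'=c\eta_T$. Then

$$f_1(x)+g(x)\mathbf e=A\big((1-\eta')x+g(x)\mathbf e'\big).$$

This lies in $A\Omega$ when $|g(x)\mathbf e'|<\eta'$, because $\Omega$ is convex and contains $\mathbb B$. So (4.1) holds with $\eta=c'\eta_T$.

For small $\delta$, consider the points $x_r=(1-\delta)\mathbf n+r\mathbf e$ with $|r\mathbf e'|\le\frac18$. Since $r\mathbf e+\mathbb B\subset\Omega\subset\{\langle\mathbf n,x\rangle<1\}$ and $\mathbf e\perp\mathbf n$, they satisfy $\varrho(x_r)=\delta$.

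By Lemma A.1, $\pi_{f_1}$ has density at least $c$ on $B(0,\frac12)$. If $X'\sim\pi_{f_1}$, then $|f_1(X')-r\mathbf e|\le\delta/4$ with probability at least $c\delta^d$. By stationarity, $\pi_{f_1}$ has density at least $c\delta^{d+\beta}$ on $B(x_r,\delta/4)$.

The points $x_r$ therefore meet at least $c/\delta$ Whitney cubes, each of side comparable to $\delta$ and mass at least $c\delta^{2d+\beta}$. Take $\delta=T^{-1/(2s+3d+\beta+1)}$. For large $T$ these cubes meet the threshold of Theorem 4.2, which gives

$$T\mathfrak R_T\ge\frac{c}{\delta\log T}-1.\qquad∎$$

**Proof of Theorem 5.4.** On this ball, the condition $|f(x)|\le e^{-\chi}|x|$ is exactly (3.2). The upper bound follows from Theorem 5.1 and Lemma A.1.

*The second term of the lower bound.* Let $A=e^{-\chi}I$, so that $\Omega=\Omega_A$ and $\mathcal E(A)=(d-1)^2\chi$. Take $f_1=(1-\eta')A$ with $\eta'=c\eta_T$, and take $z=0$. If $g(0)=0$ and $\|g\|_{C^s}\le c'\eta'$, then $|g(x)|\le\eta'e^{-\chi}|x|$. Hence (4.1) holds for $\mathscr G_0\subset\mathscr G_\psi$. Steps 1 and 3 in the proof of Theorem 5.2 apply unchanged, and Proposition E.1 gives the second term.

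*The first term of the lower bound.* Let $N=\lfloor c_1(\psi T)^{d/(2s+d)}\rfloor$. If $N=0$, the first term is $O(1/T)$ and is dominated by the second. Otherwise take $f_1=0$. Then $\nu=\mu_{f_1}$ dominates a constant multiple of Lebesgue measure on $B(0,\frac12)$.

Let $\mathcal V$ be spanned by $N$ disjointly supported translates of a smooth bump, rescaled to width $cN^{-1/d}$ and supported in $\{\frac14<|x|<\frac12\}$. On $\mathcal V$,

$$\|g\|_\infty^2\le CN\|g\|^2_\nu,\qquad\|g\|^2_{H^s}\le CN^{2s/d}\|g\|_\nu^2.$$

Suppose that $\|g\|_\nu^2\le N/T$. For small $c_1$, we get $\Psi(g)\le\psi$ and $\|g\|_{H^s}\le R_{\mathscr F}$. Since $s>d/2$, we have $N^2\log^2T/T\to0$ uniformly in $\psi\le1$. In particular $\|g\|_\infty\to0$, so $g\mathbf e\in\mathscr G_\psi$ for large $T$. Lemma C.1 applies with $\Theta=CN$ and gives

$$\mathfrak R_T(\mathscr G_\psi)\ge cN/T\ge c'\psi^{\frac d{2s+d}}T^{-\frac{2s}{2s+d}}.\qquad∎$$
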